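\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{Second-Order Optimal Learning for Selecting Top-$m$ Context-Dependent Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to divide a simulation budget $T$ so as to find the top-$m$ of $k$ designs in every context. A sampling policy is judged by the large deviations rate of the worst-case probability of false selection at the sampling ratios it produces. The asymptotic optimality theorem of Zhang, Chen, Huang and Peng assumes normal outputs with known variances and a unique solution to a system of balance equations. We show that uniqueness fails whenever the means are distinct and $2\le m\le k-2$. We then analyze a policy that perturbs its estimates once per step. For normal outputs with known or unknown variances, and for Bernoulli, Poisson and exponential outputs, its ratios converge almost surely to the optimal ones without the uniqueness assumption. If the means are distinct, its expected relative loss of rate is $(\kappa+o(1))/\sqrt T$, where $\kappa$ is an explicit Gaussian functional of the Lagrange multipliers. No policy has a smaller constant on a set of instances of positive measure. Policies that equalize the estimated rates of the contexts can miss this constant by an arbitrarily large factor.
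\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
Many allocation procedures treat current estimates as exact and sample until all critical comparisons look equally well resolved. Because the estimates are noisy, it is better to give a safety margin to the comparisons that are cheap to resolve. The procedure studied here finds the asymptotically best margins automatically. It adds random noise to the estimates, locates the hardest comparison, and divides one unit of effort between the two designs involved. It needs neither an optimization solver nor advance knowledge of the budget.
\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{S}{imulation} studies often have to prepare decisions for several situations at once. A hospital, for instance, may want a short list of staffing plans for each pattern of patient arrivals. We consider $k$ designs and $q$ contexts, and seek the $m$ designs with the largest means in each context. The means can be learned only from a limited number of simulation replications.

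This ranking and selection (R\&S) problem was formulated by Zhang, Chen, Huang and Peng \cite{zchp}. Under fixed sampling ratios $r$, the worst-case probability of false selection over the contexts (${\rm PFS}_W$) decays exponentially at a rate $\R(r)$, which is maximized by ratios $r^*$. Their main result \cite[Theorem 3]{zchp} states that the ratios of their policy AOAmc converge to $r^*$, provided that the outputs are normal with known variances and that certain balance equations have only one solution.

Since $r^*$ depends on the unknown distributions, a policy that has to learn it loses part of the optimal rate. Convergence of the ratios says only that this loss vanishes. We determine its smallest possible size, including the leading constant. The paper makes three contributions.
\begin{itemize}
\item We prove that a posterior-perturbed allocation policy, PPAmc, converges almost surely to $r^*$ in five sampling models, with no condition on the balance equations (Theorem \ref{main}(a)). The uniqueness condition of \cite{zchp} fails at every instance with distinct means and $2\le m\le k-2$ (Proposition \ref{nonunique}).
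\item At every instance with distinct means, we show that the expected relative loss of PPAmc is $(\kappa+o(1))/\sqrt T$, and we find the limit law of the loss (Theorem \ref{main}(b)). A matching lower bound holds for all policies at almost every instance (Theorem \ref{lower}).
\item We show that a change of policy is needed to reach this bound. AOAmc, and any policy that tracks the estimated optimal ratios accurately, can exceed it by an arbitrarily large factor (Proposition \ref{plugin} and Section \ref{sec5}).
\end{itemize}

\subsection{Related Literature}
The large deviations criterion is due to \cite{gj}. For $m=1$, balancing its optimality conditions gives convergent ratios under general distributions \cite{cr} and with contexts \cite{dgc}. For general $m$ those conditions are not sufficient \cite{zpzz,yqwy}. Accordingly, \cite{zchp,zpzz} assume a unique solution, and the contextual top-two policy of \cite{spz} is proved to satisfy necessary conditions. The recent top-$m$ policy of \cite{gr} guarantees half of the best posterior rate.

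In the bandit literature, optimal allocations can be learned by solving the allocation problem at each step \cite{gk}, or by solving a linear program at each step \cite{wtp}. Top-two algorithms \cite{russo} avoid these computations. With the information-directed selection of \cite{yqwy,qy} they are optimal for selecting the best normal design. All these optimality statements are of first order. To our knowledge, the best constant in the loss of rate has not been determined before, even for $m=q=1$.

The ingredients of PPAmc are known. Its weights are those of information-directed selection. Combining these weights with a posterior draw and a smallest-rate comparison belongs to the design template of \cite{qy}, which is the closest work on the algorithmic side. The forced exploration follows \cite{gk}. What is new is the analysis, and in particular the fact that this combination attains the best second-order constant. Our relative entropy potential resembles the one used for the Blahut--Arimoto algorithm \cite{arimoto}. The two formulas for $\kappa$ are an instance of the duality between discrete choice and optimal transport \cite{cgs}, and the entropy bound on $\kappa$ is the selection bias bound of \cite{rz}. The lower bound uses Le Cam's Bayesian approach to asymptotic efficiency; see \cite{vdv}.

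As in \cite{zchp}, we evaluate the static rate at the ratios that a policy produces. This is different from the exponent of the error probability of the adaptive policy itself, which can be smaller \cite{goldberger} or even zero \cite{lw}. We make no claim about that exponent.

Section \ref{sec2} sets up the problem and Section \ref{sec3} describes the policy. The optimality results are in Section \ref{sec4}. Section \ref{sec5} works out two examples, and Section \ref{sec6} closes with open questions. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec2}
Let $1\le m<k$, and index the $K=kq$ design-context pairs by $a$. Pair $a$ produces i.i.d.\ replications $Y_{a1},Y_{a2},\dots$ with mean $y_a$, independently of the other pairs. All pairs follow the same one of five models: normal with known variances $\sigma_a^2$, normal with unknown variances $\sigma_a^2$, Bernoulli, Poisson, or exponential.

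Put $S(Y)=(Y,Y^2)$ in the second model and $S(Y)=Y$ in the others. The parameter of pair $a$ is $\theta_a=\E S(Y_{a1})$. It ranges over the open set $M$ of values that give nondegenerate distributions. The covariance matrix $\Sigma_a(\theta_a)$ of $S(Y_{a1})$ is smooth and positive definite on $M$. Let $\Theta\subset M^K$ be the set of instances with a unique top-$m$ set in each context. Let $\Theta^\circ\subset\Theta$ be the set of instances whose means are distinct within each context. Both sets are open and have full Lebesgue measure in $M^K$.

A \emph{comparison} $e=(i,j)$ consists of a top-$m$ design $i$ and a design $j$ outside the top-$m$ set, in the same context. The set $E=E(\theta)$ of comparisons is locally constant on $\Theta$. With $I_a$ the Cram\'er rate function of $Y_{a1}$, define for $r\ge0$
\begin{equation}\label{rate}
\R_e(r,\theta)=\min_{y_j\le z\le y_i}\{r_iI_i(z)+r_jI_j(z)\},\qquad
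\R(r,\theta)=\min_{e\in E(\theta)}\R_e(r,\theta).
\end{equation}
For $r$ in the probability simplex $\mathcal S$, $\R(r,\theta)$ is the decay rate of ${\rm PFS}_W$ under the static ratios $r$ \cite[Section IV]{zchp}. Write $\R^*(\theta)=\max_{r\in\mathcal S}\R(r,\theta)$. We omit $\theta$ when it is the true instance. In the normal models,
\[
\R_e(r)=\frac{(y_i-y_j)^2}{2(\sigma_i^2/r_i+\sigma_j^2/r_j)} .
\]

The function $\R_e$ is nondecreasing and homogeneous of degree one in $r$, and it vanishes if $r_ir_j=0$. It is Lipschitz on the product of $\mathcal S$ with a small ball around any $\theta\in\Theta$, because the minimum in \eqref{rate} may be taken over a fixed compact interval. For $r>0$ the minimizer $z_e$ is interior, and the implicit function theorem shows that $\R_e$ is smooth in $(r,\theta)$. For $a\in e$ we then have $\partial\R_e/\partial r_a=I_a(z_e)>0$, and $\nabla_{\theta_a}\R_e=r_a\nabla_{\theta_a}I_a(z_e)\ne0$ because $z_e\neq y_a$. Set
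\[
L_e=\log\R_e,\qquad h_{ea}(r,\theta)=r_a\frac{\partial L_e(r,\theta)}{\partial r_a}.
\]
Thus $h_e$ is a probability vector whose support is $\{i,j\}$, and it is unchanged when $r$ is rescaled.

A \emph{policy} chooses each replication from past observations and independent randomization, and it may depend on the budget $T$. Let $N^{(T)}$ be its vector of counts after $T$ replications and let $r^{(T)}=N^{(T)}/T$. In each context the $m$ designs with the largest sample means are selected. Our performance measure is the \emph{relative loss of rate}
\[
\Delta_T=1-\R(r^{(T)},\theta)/\R^*(\theta)\in[0,1].
\]

\section{Efficient Dynamic Sampling Policy}\label{sec3}
PPAmc keeps a vector $x^{(t)}$ of fractional counts with sum $t$. At the start of round $t$, pair $a$ has been simulated $\lfloor x_a^{(t)}\rfloor$ times, and $\widehat\theta_a^{(t)}$ is the average of $S$ over these replications. Each round draws a fresh standard normal vector $\zeta^{(t)}$ of the same dimension as $\theta$. If $\widehat\theta^{(t)}\in M^K$, it forms
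\begin{equation}\label{perturb}
\widetilde\theta_a^{(t)}=\widehat\theta_a^{(t)}+\big(x_a^{(t)}\big)^{-1/2}\,\Sigma_a\big(\widehat\theta_a^{(t)}\big)^{1/2}\zeta_a^{(t)} .
\end{equation}
This is a draw from the normal approximation of the posterior distribution.

\begin{algorithm}[!h]
\caption{PPAmc}
\begin{algorithmic}[1]
\STATE Simulate each pair $n_0\ge1$ times. Set $t=Kn_0$ and $x^{(t)}=n_0\one$.
\WHILE{fewer than $T$ replications have been used}
\IF{$\min_ax_a^{(t)}\ge\sqrt t$, $\widehat\theta^{(t)}\in M^K$ and $\widetilde\theta^{(t)}\in\Theta$}
\STATE (Regular round) Choose $J_t\in\arg\min_{e\in E(\widetilde\theta^{(t)})}\R_e(x^{(t)},\widetilde\theta^{(t)})$. Set $x^{(t+1)}=x^{(t)}+h_{J_t}(x^{(t)},\widetilde\theta^{(t)})$.
\ELSE
\STATE (Forced round) Obtain $x^{(t+1)}$ by adding $1$ to a smallest coordinate of $x^{(t)}$.
\ENDIF
\STATE While the budget lasts, simulate once each pair whose integer part increased. Increase $t$ by one.
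\ENDWHILE
\end{algorithmic}
\end{algorithm}

A round evaluates $qm(k-m)$ rates, each in closed form. In the three non-normal models, the natural parameter of $z_e$ is the $r$-weighted average of those of $y_i$ and $y_j$. The budget only determines when to stop, so we regard $x^{(t)}$ as defined for all $t$. Since $\lfloor x^{(T)}\rfloor\le N^{(T)}\le x^{(T+K)}$ coordinatewise,
\begin{equation}\label{round}
|N_a^{(T)}-x_a^{(T)}|\le K .
\end{equation}

\begin{thm}\label{consistent}
There is a constant $t_1=t_1(K,n_0)$ such that $\min_ax_a^{(t)}\ge\sqrt{t/2}$ for all $t\ge t_1$. Hence, for every $\theta\in\Theta$, PPAmc almost surely selects the correct sets in all contexts for all large $T$.
\end{thm}
\begin{IEEEproof}
Suppose that $t\ge2Kn_0$ and the bound fails at $t$. Then every round in $[t/2,t)$ is forced and adds $1$ to a coordinate smaller than $\sqrt{t/2}$. There can be at most $K(\sqrt{t/2}+1)$ such rounds, which is a contradiction for large $t$. Consistency follows from the strong law of large numbers.
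\end{IEEEproof}

\section{Asymptotic Optimality}\label{sec4}
We first describe the static optimum, then define the constant $\kappa$, and finally state the matching bounds. For $z\ne y_a$, let $g_a(z)=|I_a'(z)|/I_a(z)$. The first lemma is proved in Appendix I.

\begin{lemma}\label{concave}
The following hold in all five models.

(a) If $y_a$ and $y_{a'}$ lie on the same side of $z$ and $|y_a-z|>|y_{a'}-z|>0$, then $g_a(z)<g_{a'}(z)$.

(b) For $\theta\in\Theta$, $e\in E(\theta)$ and $r,r'>0$,
\[
L_e(r',\theta)-L_e(r,\theta)\le\sum\nolimits_ah_{ea}(r,\theta)\log(r_a'/r_a).
\]
\end{lemma}

\begin{lemma}\label{static}
(a) For $\theta\in\Theta$, the maximizer $r^*=r^*(\theta)$ of $\R$ on $\mathcal S$ is unique, positive and continuous in $\theta$. Let $E_0=\{e\in E:\R_e(r^*)=\R^*\}$. There is a probability vector $\lambda$ on $E$, vanishing outside $E_0$, such that
\begin{align}
\sum\nolimits_e\lambda_eh_e(r^*)&=r^*,\label{kkt}\\
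\sum\nolimits_e\lambda_eL_e(r)&\le\log\R^*\quad\text{for all positive } r\in\mathcal S.\label{dual}
\end{align}

(b) Let $\theta\in\Theta^\circ$ and label the designs of each context by rank. The comparisons of $E_0$ in one context form a chain in the coordinatewise order, with at most $k-1$ elements. The vectors $h_e(r^*)$, $e\in E_0$, are linearly independent, and $\lambda=\lambda(\theta)$ is unique and continuous on $\Theta^\circ$.
\end{lemma}
\begin{IEEEproof}
(a) A maximizer $r^*$ exists, and it is positive because $\R$ vanishes on the boundary of $\mathcal S$. The first-order conditions give a probability vector $\lambda$ on $E_0$ and a number $c$ with $\sum_e\lambda_eh_{ea}(r^*)=cr_a^*$ for all $a$. Summing over $a$ shows that $c=1$. By Lemma \ref{concave}(b),
\[
\sum\nolimits_e\lambda_eL_e(r)-\log\R^*\le\sum\nolimits_ar_a^*\log(r_a/r_a^*),
\]
and the right side is negative unless $r=r^*$. This proves \eqref{dual} and uniqueness. Continuity follows from uniqueness and compactness.

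(b) If the chain property fails, there are four designs of one context, which we call $1,2,3,4$, such that $y_1>y_2>y_3>y_4$ and $(1,4),(2,3)\in E_0$. Let $z$ and $z'$ be the respective minimizers in \eqref{rate}, and put $f_a=r_a^*I_a$. Note that $f_i+f_j\ge\R^*$ everywhere, for every comparison $(i,j)$.

Clearly $z'\in(y_3,y_2)$. If $z\ge y_2$, then $f_2(y_2)+f_4(y_2)\le f_4(z)<\R^*$, which is impossible. The case $z\le y_3$ is symmetric, so $z\in(y_3,y_2)$ as well. On this interval $\log(f_1/f_2)$ and $\log(f_3/f_4)$ have the positive derivatives $g_2-g_1$ and $g_3-g_4$. The comparisons $(2,4)$ and $(1,3)$ give
\[
\frac{f_1(z)}{f_2(z)}\le1\le\frac{f_1(z')}{f_2(z')},\qquad
\frac{f_3(z')}{f_4(z')}\le1\le\frac{f_3(z)}{f_4(z)} .
\]
Hence $z=z'$ and $f_1(z)=f_2(z)$. Then $z$ minimizes both $f_1+f_4$ and $f_2+f_4$, so $f_1'(z)=f_2'(z)$. This gives $g_1(z)=g_2(z)$, contrary to Lemma \ref{concave}(a).

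When a chain is listed in increasing order, each comparison contains a design that occurs in no earlier one. This gives the bound $k-1$ and the linear independence, so \eqref{kkt} determines $\lambda$. If $\theta_n\to\theta\in\Theta^\circ$, every limit point of $\lambda(\theta_n)$ is supported on $E_0(\theta)$ and satisfies \eqref{kkt}. It therefore equals $\lambda(\theta)$.
\end{IEEEproof}

For normal outputs, \cite[Theorem 2]{zchp} shows that $r^*$ solves the balance equations
\begin{equation}\label{balance}
\min_{e\ni a}\R_e(r)\ \text{ is the same for all } a,\qquad
\sum_{i\text{ in the top }m}\frac{r_i^2}{\sigma_i^2}=\sum_{j\text{ outside the top }m}\frac{r_j^2}{\sigma_j^2}\ \text{ in each context}.
\end{equation}
The hypothesis of \cite[Theorem 3]{zchp} is that there is no other solution. Examples with several solutions appear in \cite{zchp,yqwy}. The next result shows that they are the rule.

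\begin{prop}\label{nonunique}
For normal outputs with $\theta\in\Theta^\circ$ and $2\le m\le k-2$, the equations \eqref{balance} have a continuum of positive solutions in $\mathcal S$.
\end{prop}
\begin{IEEEproof}
Call a vector $u>0$ admissible if it has three properties: $u_i+u_j\le(y_i-y_j)^2$ for all comparisons; every pair lies in a comparison where equality holds; and in each context $\sigma_a^2/u_a^2$ has the same sum over the top-$m$ designs as over the others. An admissible $u$ gives the solution $r_a\propto\sigma_a^2/u_a$ of \eqref{balance}. This map is injective, since $u_a=2\R(r)\sigma_a^2/r_a$. The vector $u_a^*=2\R^*\sigma_a^2/r_a^*$ is admissible, with equality exactly on $E_0$.

Fix a context. By \eqref{kkt} its chain covers all its designs. The chain therefore runs from $(1,m+1)$ to $(m,k)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. If there is no diagonal step, then both other steps occur, because $2\le m\le k-2$. In that case we delete a comparison lying between two unequal steps, which creates a diagonal step. The comparisons before and after a diagonal step cover two disjoint sets $U,U'$ that partition the context. Name them so that the top-$m$ design of the deleted comparison, if there is one, lies in $U$.

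In $U$, subtract $\alpha>0$ from $u_a^*$ for the top-$m$ designs and add $\alpha$ for the others. In $U'$, do the opposite with $\alpha'>0$. The retained equalities persist and the deleted one becomes a strict inequality. The other inequalities remain strict for small $\alpha,\alpha'$. The difference between the two sums of $\sigma_a^2/u_a^2$ has partial derivatives of opposite signs in $\alpha$ and $\alpha'$. So for each small $\alpha>0$ a small $\alpha'>0$ makes it zero, and the resulting vector is admissible.
\end{IEEEproof}

Now fix $\theta\in\Theta^\circ$. For a standard normal vector $\zeta$, define
\begin{equation}\label{G}
G_e=G_e(\zeta)=\sum_{a\in e}(r_a^*)^{-1/2}\,\nabla_{\theta_a}L_e(r^*,\theta)^{\top}\Sigma_a(\theta_a)^{1/2}\zeta_a .
\end{equation}
The vector $G=(G_e)_{e\in E_0}$ describes the estimation errors of the logarithmic rates, scaled by $\sqrt T$. Its covariance matrix is nonsingular, again because each comparison of a chain brings in a new design. Define
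\begin{equation}\label{kappa}
\psi(b)=\lambda^{\top}b-\E\min_{e\in E_0}(b_e+G_e),\qquad
\kappa=\kappa(\theta)=\inf_{b\in\mathbb R^{E_0}}\psi(b).
\end{equation}
Let $p(b)$ be the distribution of $\arg\min_{e\in E_0}(b_e+G_e)$, and let $E_+=\{e:\lambda_e>0\}$. Appendix II proves the following properties.

\begin{lemma}\label{psi}
(a) The function $\psi$ is convex, Lipschitz and invariant under adding multiples of $\one$. Moreover $\psi(b)\ge\lambda^\top b-\min_eb_e\ge0$ and $\nabla\psi=\lambda-p$. Outside an event of probability $O(\varepsilon)$, uniformly in $b$, no perturbation of size at most $\varepsilon$ changes the minimizing coordinate of $b+G$. In particular, $p$ is Lipschitz.

(b) There is $b^*\in(-\infty,\infty]^{E_0}$, finite exactly on $E_+$, with
\[
\sum_{e\in E_+}\lambda_eb_e^*=0,\qquad p(b^*)=\lambda,\qquad \kappa=-\E\min_e(b_e^*+G_e).
\]
If $\psi(b^n)\to\kappa$, then $b^n-(\lambda^\top b^n)\one\to b^*$.

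(c) For every $\varepsilon>0$, $|p(b)-\lambda|$ is bounded away from zero on $\{b:\psi(b)>\kappa+\varepsilon\}$.

(d) Let $\sigma_G^2=\max_{e\in E_0}{\rm Var}\,G_e$ and $H(\lambda)=-\sum_e\lambda_e\log\lambda_e$. Then
\[
\kappa=\max_{J\sim\lambda}\E G_J\le\sigma_G\sqrt{2H(\lambda)},
\]
where the maximum is over all joint distributions of $G$ and a random comparison $J$ with law $\lambda$.
\end{lemma}

By part (b) and the nonsingularity of $G$, $\kappa>0$ whenever $|E_+|\ge2$, that is, except when $k=2$ and $q=1$. The next two theorems are the main results.

\begin{thm}\label{main}
In each of the five models, PPAmc has the following properties.

(a) For every $\theta\in\Theta$, $r^{(T)}\to r^*(\theta)$ almost surely.

(b) For every $\theta\in\Theta^\circ$,
\[
\lim_{T\to\infty}\sqrt T\,\E_\theta\Delta_T=\kappa(\theta),
\]
and $\sqrt T\Delta_T$ converges in distribution to $\max_{e\in E_+}(G_e-b_e^*)-\lambda^\top G$.
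\end{thm}

\begin{remark}
Appendix III contains the proof. The number $b_e^*$ is the safety margin of comparison $e$. A margin costs budget in proportion to $\lambda_e$, and the best margins make $e$ the bottleneck with probability exactly $\lambda_e$. By \eqref{kkt}, a policy with weights $h_e$ can stay near $r^*$ only by choosing $e$ with frequency $\lambda_e$. PPAmc chooses $e$ with the approximate posterior probability that $e$ is the bottleneck, so it settles at the best margins. The theorem allows $E_+\ne E_0$.
\end{remark}

Let $\Pi$ be any product prior under which the natural parameter of each pair has a bounded, continuous and positive density.

\begin{thm}\label{lower}
In each of the five models, every policy satisfies
\begin{equation}\label{bayes}
\liminf_{T\to\infty}\sqrt T\int_B\E_\theta\Delta_T\,d\Pi(\theta)\ge\int_B\kappa(\theta)\,d\Pi(\theta)
\end{equation}
for every Borel set $B\subset\Theta^\circ$. Consequently, $\limsup_T\sqrt T\,\E_\theta\Delta_T\ge\kappa(\theta)$ for Lebesgue-almost every $\theta$.
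\end{thm}

\begin{remark}
The proof is in Appendix IV. An exceptional set cannot be avoided, since the static policy with ratios $r^*(\theta_0)$ has loss $O(1/T)$ at $\theta_0$.
\end{remark}

Finally, consider policies that use no margins. Let $Z_\ell^{(t)}$ be the smallest rate among the comparisons of context $\ell$, computed from the counts $N^{(t)}$ and the sample means $\bar Y^{(t)}$ after $t$ replications. Let $E_0^\ell$ be the part of $E_0$ in context $\ell$.

\begin{prop}\label{plugin}
Let the outputs be normal with known variances and let $\theta\in\Theta^\circ$. Suppose that a policy satisfies one of two conditions:

(i) after a fixed initial sample from each pair, every replication goes to a context that minimizes $Z_\ell^{(t)}$;

(ii) $r^{(T)}-r^*(\bar Y^{(T)})=o_P(T^{-1/2})$.

\noindent Then
\[
\liminf_{T\to\infty}\sqrt T\,\E_\theta\Delta_T\ge\kappa_0:=\E\max_{1\le\ell\le q}\min_{e\in E_0^\ell}G_e .
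\]
\end{prop}

\begin{remark}
The proof is in Appendix V. With an uninformative prior, AOAmc satisfies (i) \cite[Corollary 1 and Algorithm 1]{zchp}. So does the policy BOLDmc of \cite{zchp} when it uses the known variances. The proposition does not assume that these policies converge.
\end{remark}

\section{Numerical Examples}\label{sec5}
Both examples have normal outputs with known variances, and their values are computed from the formulas above. In this model,
\[
G_e=\sigma_G\big(\sqrt{h_{ei}(r^*)}\,\zeta_i-\sqrt{h_{ej}(r^*)}\,\zeta_j\big)\quad\text{for } e=(i,j)\in E_0,\qquad \sigma_G^2=2/\R^* .
\]

\textit{Example 1: $2\times2$ design-context pairs.} Take $m=1$, unit variances, and gaps $1$ and $3$ in the two contexts. Then $\R^*=9/80$, $\lambda=(0.9,0.1)$, and the two coordinates of $G$ are independent. With $\phi$ and $\Phi$ the standard normal density and distribution function,
\[
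\kappa=\sqrt2\,\sigma_G\,\phi(\Phi^{-1}(0.9))\approx1.05,\qquad \kappa_0=\sigma_G/\sqrt\pi\approx2.38 .
\]
Since $(\kappa_0/\kappa)^2>5$, the policies of Proposition \ref{plugin} asymptotically need more than five times the budget of PPAmc to reach the same expected loss of rate.

\textit{Example 2: many contexts of unequal difficulty.} Fix $k$, $m$, distinct means and variances for context $1$. Give context $\ell$ the same variances and $\ell$ times those means. The optimal ratios within a context do not depend on $\ell$, and the share of context $\ell$ is proportional to $\ell^{-2}$. By \eqref{kkt}, this share is also the $\lambda$-mass of the context. The entropy of the shares is less than $2$ for every $q$, and each context has at most $k-1$ comparisons in $E_0$. Lemma \ref{psi}(d) therefore gives
\[
\kappa/\sigma_G\le\sqrt{2\log(k-1)+4}\qquad\text{for all } q .
\]
On the other hand, the variables $\min_{e\in E_0^\ell}G_e/\sigma_G$ are i.i.d., integrable and unbounded above, and their law does not depend on $q$. Hence $\kappa_0/\sigma_G\to\infty$, and so $\kappa_0/\kappa\to\infty$ as $q\to\infty$. For $k=2$, $\kappa_0/\sigma_G\sim\sqrt{2\log q}$.

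\section{Conclusion}\label{sec6}
One perturbed comparison per step suffices to learn the optimal ratios for top-$m$ context-dependent selection in five standard models, without any assumption on the balance equations. When the means are distinct, the same policy loses an expected fraction $(\kappa+o(1))/\sqrt T$ of the optimal rate, and no policy improves on $\kappa$ outside a null set of instances. The second-order behavior at tied means, where $\lambda$ need not be unique, remains open. So does the extension to distributions for which Lemma \ref{concave} fails.

\section*{APPENDIX I: Proof of Lemma \ref{concave}}
\begin{IEEEproof}
Part (b) says that $L_e$ is concave in $(\log r_i,\log r_j)$. For normal outputs, $g_a(z)=2/|y_a-z|$, and $\log(\sigma_i^2e^{-u}+\sigma_j^2e^{-v})$ is convex in $(u,v)$. Both parts follow.

In the other models, let $\eta(z)$ and $V=V(z)$ be the natural parameter and the variance of the distribution with mean $z$. Under this distribution put $\Lambda(w)=\log\E e^{w(Y-z)}$. With $w_a=\eta(y_a)-\eta(z)$,
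\[
I_a(z)=\Lambda(w_a),\qquad I_a'(z)=-w_a,\qquad I_a''(z)=1/V .
\]
Since $\Lambda$ is strictly convex with $\Lambda(0)=\Lambda'(0)=0$, the ratio $|w|/\Lambda(w)$ strictly decreases as $w$ moves away from zero on either side. This proves (a).

We claim that for each $z$ there is a real $c$ such that
\begin{equation}\label{bern}
(1-cw)\Lambda(w)\le Vw^2\quad\text{whenever }\Lambda(w)<\infty .
\end{equation}
Only $cw<1$ needs proof. For Bernoulli and Poisson outputs, $\log\Lambda''$ is concave, so $\Lambda''(w)\le Ve^{cw}$ for some $c$. Thus $\Lambda(w)\le V(e^{cw}-1-cw)/c^2$, read as $Vw^2/2$ if $c=0$. Now \eqref{bern} follows from $(1-u)(e^u-1-u)\le u^2$, which is equivalent to $(1-u)e^u\le1$. For exponential outputs take $c=z$ and $u=zw<1$. Then $\Lambda(w)=-\log(1-u)-u$ and $Vw^2=u^2$, and \eqref{bern} reduces to the true inequality $-(1-u)\log(1-u)\le u$.

For $y_j<z<y_i$ we have $w_j<0<w_i$, and
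\[
(\log g_a)'(z)=\frac{w_a}{\Lambda(w_a)}-\frac1{Vw_a}.
\]
By \eqref{bern}, $(\log g_j)'\le-c/V\le(\log g_i)'$. So $g_j/g_i$ is nonincreasing. The minimizer $z_e$ solves $r_i|I_i'|=r_jI_j'$. It therefore increases with $r_i/r_j$, and $h_{ei}/h_{ej}=g_j(z_e)/g_i(z_e)$. Hence $h_{ei}$ is nonincreasing in $r_i/r_j$. By homogeneity, $L_e=\log r_j+F(\log r_i-\log r_j)$ for a function $F$ with $F'=h_{ei}$. Thus $F$ is concave, which proves (b).
\end{IEEEproof}

\section*{APPENDIX II: Proof of Lemma \ref{psi}}
\begin{IEEEproof}
(a) Convexity, the Lipschitz property and the invariance are immediate, and the lower bound is Jensen's inequality. Each difference $G_e-G_{e'}$ with $e\ne e'$ has a bounded density. So the probability that two coordinates of $b+G$ are within $2\varepsilon$ of each other is $O(\varepsilon)$, uniformly in $b$. This gives the stability statement, and it allows differentiation under the expectation.

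(b) Let $\psi_+(b)=\lambda^\top b-\E\min_{e\in E_+}(b_e+G_e)$. Then $\psi_+\le\psi$, and $\psi\to\psi_+$ as the coordinates outside $E_+$ tend to infinity. Hence $\kappa=\inf\psi_+$.

On the hyperplane $\lambda^\top b=0$ of $\mathbb R^{E_+}$ we have $\psi_+(b)\ge-\min_eb_e$, so $\psi_+$ is coercive there. It is also strictly convex there. Indeed, $G$ has full support, so two vectors whose difference is not constant have different minimizing coordinates with positive probability. Let $b^*$ be the minimizer, extended by $+\infty$ outside $E_+$. It minimizes $\psi_+$ globally, so $p(b^*)=\lambda$.

Suppose that $\psi(b^n)\to\kappa$ and $\lambda^\top b^n=0$. Then $\psi_+(b^n)\to\kappa$, so $b^n\to b^*$ on $E_+$. Also $\psi(b^n)-\psi_+(b^n)\to0$. Since $G$ has full support, this forces the other coordinates to tend to $+\infty$.

(c) It suffices to show that $p(b^n)\to\lambda$ implies $\psi(b^n)\to\kappa$. Normalize so that $\min_eb_e^n=0$. For $e\in E_+$, $b_e^n$ is bounded because $p_e(b^n)\to\lambda_e>0$. For any fixed $b$, convexity gives
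\[
\psi(b^n)-\psi(b)\le(\lambda-p(b^n))^\top(b^n-b)\le\sum_{e\in E_+}(\lambda_e-p_e(b^n))b_e^n+o(1)=o(1).
\]

(d) If $J$ has law $\lambda$, then $-\E G_J=-\E(b_J^*+G_J)\le\kappa$, with equality for $J=\arg\min_e(b_e^*+G_e)$. The formula follows because $-G$ has the same law as $G$. For $s>0$ take $b_e=-s^{-1}\log\lambda_e$ on $E_+$. By Jensen's inequality,
\[
\psi_+(b)\le\frac{H(\lambda)}s+\frac1s\log\sum_e\lambda_e\E e^{-sG_e}\le\frac{H(\lambda)}s+\frac{s\sigma_G^2}2 .
\]
Optimizing over $s$ gives the bound.
\end{IEEEproof}

\section*{APPENDIX III: Proof of Theorem \ref{main}}
\begin{IEEEproof}
Write $\rho^{(t)}=x^{(t)}/t$ and $\underline x^{(t)}=\min_ax_a^{(t)}$. By \eqref{round} and the Lipschitz property of $\R$, we may replace $r^{(T)}$ by $\rho^{(T)}$. This changes $\Delta_T$ by $O(1/T)$. Throughout, $T$ is large, and $c,C$ are positive constants that do not depend on $t$ or $T$. In pathwise statements, $o(1)$ denotes a quantity bounded by a deterministic null sequence in $T$, uniformly in $t$.

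Put $\omega=(\log T)^2$ and $U_{an}=\sum_{u\le n}(S(Y_{au})-\theta_a)$. Let $\Omega_T$ be the event that
\[
|\zeta^{(t)}|\le\omega\ \text{ for all } t\le T,\qquad
|U_{an'}-U_{an}|\le\omega\sqrt{n'-n}\ \text{ for all } a \text{ and } 0\le n<n'\le T .
\]
The moment generating function of $S(Y_{a1})$ is finite near zero. By Chernoff's bound, each of these $O(T^2)$ inequalities fails with probability at most $Ce^{-c\omega}$. Hence $\Pr(\Omega_T^c)=O(T^{-3})$.

\textit{Step 1: convergence of the ratios.} Let $\theta\in\Theta$ and define
\[
P_t=\sum\nolimits_ax_a^{(t)}\log(\rho_a^{(t)}/r_a^*)\ \ge\ \tfrac t2|\rho^{(t)}-r^*|^2,
\]
where the inequality is Pinsker's. Let $h=x^{(t+1)}-x^{(t)}$, which is a probability vector. We have $(x+v)\log(x+v)-x\log x\le v\log x+v+v^2/x$ for $x>0$ and $v\ge0$. Also $(t+1)\log(t+1)-t\log t\ge\log t+1$. So in every round
\begin{equation}\label{inc}
P_{t+1}-P_t\le\sum\nolimits_ah_a\log(\rho_a^{(t)}/r_a^*)+1/\underline x^{(t)}\le C .
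\end{equation}

Work on $\Omega_T$ with $T^{1/4}\le t\le T$. By \eqref{perturb} and Theorem \ref{consistent},
\begin{equation}\label{est}
|\widehat\theta^{(t)}-\theta|+|\widetilde\theta^{(t)}-\theta|\le C\omega\,(\underline x^{(t)})^{-1/2}=o(1).
\end{equation}
In particular $\widetilde\theta^{(t)}\in\Theta$ and $E(\widetilde\theta^{(t)})=E$. A round is then forced only if $\underline x^{(t)}<\sqrt t$, and in that case the sum in \eqref{inc} is negative. In a regular round, Lemma \ref{concave}(b) gives
\begin{equation}\label{reg}
\sum\nolimits_ah_a\log(\rho_a^{(t)}/r_a^*)\le L_{J_t}(\rho^{(t)},\widetilde\theta^{(t)})-L_{J_t}(r^*,\widetilde\theta^{(t)}).
\end{equation}
By the choice of $J_t$,
\[
\R_{J_t}(\rho^{(t)},\widetilde\theta^{(t)})=\R(\rho^{(t)},\widetilde\theta^{(t)})\le\R^*+C|\widetilde\theta^{(t)}-\theta|,
\]
while $\R_{J_t}(r^*,\widetilde\theta^{(t)})\ge\R^*-C|\widetilde\theta^{(t)}-\theta|$. In both kinds of round, therefore, $P_{t+1}-P_t\le C\omega(\underline x^{(t)})^{-1/2}$.

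Summing with the bound of Theorem \ref{consistent}, and using \eqref{inc} for the early rounds, gives $P_t\le CT^{1/4}+C\omega t^{3/4}$. Hence $\rho^{(t)}=r^*+o(1)$ and $\underline x^{(t)}\ge ct$ for $\sqrt T\le t\le T$. Summing again with this better bound gives $P_t\le C\omega\sqrt T$. So on $\Omega_T$,
\begin{equation}\label{rough}
|\rho^{(t)}-r^*|\le T^{-1/5},\qquad T/2\le t\le T .
\end{equation}
Part (a) follows from the Borel--Cantelli lemma.

\textit{Step 2: convergence of the margins.} From now on $\theta\in\Theta^\circ$. Let $t_0=T-\lfloor T^{7/8}\rfloor$. For $t_0\le t\le T$, let $A_t$ be the event that
\[
|\rho^{(t)}-r^*|\le T^{-1/5},\qquad|\widehat\theta^{(t_0)}-\theta|\le T^{-1/5},\qquad|\widehat\theta^{(t)}-\widehat\theta^{(t_0)}|\le T^{-0.55}.
\]
It belongs to the $\sigma$-field $\mathcal F_t$ of everything observed before $\zeta^{(t)}$ is drawn. On $\Omega_T$ the counts in this window are at least $cT$ and grow by at most $T^{7/8}+1$. Hence $|\widehat\theta^{(t)}-\widehat\theta^{(t_0)}|\le C\omega(T^{-9/16}+T^{-5/8})$ there. Together with \eqref{est} and \eqref{rough}, this shows that $\Omega_T\subset A_t$.

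When $|\widehat\theta^{(t_0)}-\theta|\le T^{-1/5}$, define
\[
b_e^{(t)}=\sqrt T\,L_e(x^{(t)},\widehat\theta^{(t_0)}),\qquad e\in E_0,
\]
and otherwise put $b^{(t)}=0$. For $e,e'\in E_0$ let
\[
Q_{ee'}=\sum\nolimits_ah_{ea}(r^*)h_{e'a}(r^*)/r_a^* .
\]
The matrix $Q$ is positive definite by Lemma \ref{static}(b), and $Q\lambda=\one$ by \eqref{kkt}.

Since $\partial L_e/\partial x_a=h_{ea}/x_a$, we have $|b^{(t+1)}-b^{(t)}|\le CT^{-1/2}$ on $A_t$. On $A_t\cap\{|\zeta^{(t)}|\le\omega\}$, the point $(\rho^{(t)},\widetilde\theta^{(t)})$ is within $o(1)$ of $(r^*,\theta)$. The round is therefore regular, and $J_t\in E_0$. On the same event $x_a^{(t)}/T=r_a^*+O(T^{-1/8})$, and Taylor expansion gives, for $e\in E_0$,
\begin{align}
\sqrt T\,L_e(x^{(t)},\widetilde\theta^{(t)})&=b_e^{(t)}+G_e(\zeta^{(t)})+o(1),\label{score}\\
b_e^{(t+1)}-b_e^{(t)}&=T^{-1/2}\{Q_{eJ_t}+o(1)\}.\label{move}
\end{align}
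By \eqref{score} and Lemma \ref{psi}(a), on $A_t$ the conditional law of $J_t$ given $\mathcal F_t$ is $p+o(1)$, where $p=p(b^{(t)})$. The gradient $\nabla\psi=\lambda-p$ is Lipschitz, and $(\lambda-p)^\top Q\lambda=(\lambda-p)^\top\one=0$. So \eqref{move} gives, on $A_t$,
\begin{align*}
\E[\psi(b^{(t+1)})-\psi(b^{(t)})\mid\mathcal F_t]&=T^{-1/2}\{(\lambda-p)^\top Qp+o(1)\}\\
&=-T^{-1/2}\{(p-\lambda)^\top Q(p-\lambda)+o(1)\}.
\end{align*}

Fix $\varepsilon>0$. By Lemma \ref{psi}(c) there is $\delta>0$ such that this drift is at most $-\delta T^{-1/2}$ whenever $\psi(b^{(t)})>\kappa+\varepsilon$. Center the increments of $\psi(b^{(t)})$ by their conditional means and multiply them by the indicators of $A_t$. This gives at most $T^{7/8}$ martingale differences, each bounded by $CT^{-1/2}$. By Azuma's inequality, all their partial sums are at most $\varepsilon/4$ in absolute value, outside an event of probability $O(T^{-3})$.

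Suppose that this bound and $\Omega_T$ both hold. We have $\psi(b^{(t_0)})\le CT^{3/10}$, because $b^{(t_0)}$ is within $CT^{3/10}$ of $\sqrt T\log(t_0\R^*)\one$. If $\psi(b^{(t)})$ exceeded $\kappa+\varepsilon$ throughout the window, the total drift would be at most $-\delta T^{3/8}/2$. Since $3/8>3/10$, this would contradict $\psi\ge0$. So there is a last time in the window at which $\psi(b^{(t)})\le\kappa+\varepsilon$. The next step adds at most $CT^{-1/2}$. After it the drift is negative, and the martingale adds at most $\varepsilon/2$. We conclude that for every $\varepsilon>0$,
\begin{equation}\label{margin}
\Pr\{\psi(b^{(T)})>\kappa+2\varepsilon\}=O(T^{-3}).
\end{equation}

\textit{Step 3: the true rates at time $T$.} Let $B_T=\Omega_T\cap\{\psi(b^{(T)})\le\kappa+1\}$, so that $\Pr(B_T^c)=O(T^{-3})$. Write $\rho=\rho^{(T)}$ and $\bar L=\sum_e\lambda_eL_e(\rho,\theta)$. On $A_T$ define, for $e\in E_0$,
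\[
\beta_e=b_e^{(T)}-\lambda^\top b^{(T)},\qquad
\xi_e=\sqrt T\{L_e(\rho,\widehat\theta^{(t_0)})-L_e(\rho,\theta)\},\qquad
X_e=\sqrt T\{L_e(\rho,\theta)-\bar L\}.
\]
Then $X_e=\beta_e-\xi_e+\lambda^\top\xi$.

By \eqref{margin} and Lemma \ref{psi}(b), $\beta\to b^*$ in probability. Since $x^{(t_0)}/T\to r^*$, Anscombe's central limit theorem for randomly indexed sums and the delta method show that $\xi$ converges in distribution to a copy $G'$ of $G$. By \eqref{score}, with probability tending to one $J_T$ equals $J^*=\arg\min_e\{b_e^*+G_e(\zeta^{(T)})\}$. This index has law $\lambda$ and is independent of $\mathcal F_T$. Hence
\[
X_{J_T}\Rightarrow b_{J^*}^*-G'_{J^*}+\lambda^\top G',\qquad
-\min_{e\in E_0}X_e\Rightarrow\max_{e\in E_+}(G_e'-b_e^*)-\lambda^\top G',
\]
with $J^*$ independent of $G'$. By Lemma \ref{psi}(b) and the symmetry of $G'$, these limits have means $0$ and $\kappa$.

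On $B_T$ we have $-\kappa-1\le\min_e\beta_e\le0$ by Lemma \ref{psi}(a), and $\beta_{J_T}\le\min_e\beta_e+C|\zeta^{(T)}|+1$ by \eqref{score}. Thus $|X_{J_T}|$ and $|\min_eX_e|$ are at most $C(1+|\xi|+|\zeta^{(T)}|)$. Also, on $B_T$,
\[
|\xi|\le CT^{-1/2}\sum\nolimits_a\max_{n\le T}|U_{an}|,
\]
and the right side is bounded in $L^2$ by Doob's inequality. Both variables, restricted to $B_T$, are therefore uniformly integrable, and
\begin{equation}\label{means}
\E[X_{J_T};B_T]\to0,\qquad\E[-\min\nolimits_eX_e;B_T]\to\kappa .
\end{equation}

\textit{Step 4: a sharper bound on the potential.} Take $t=T$ in \eqref{reg} and work on $B_T$. The mixed second derivatives of $L_e$ are bounded near $(r^*,\theta)$. So replacing $\widetilde\theta^{(T)}$ by $\theta$ changes the right side of \eqref{reg} by at most
\[
C|\rho-r^*|\,|\widetilde\theta^{(T)}-\theta|\le C\omega T^{-7/10}.
\]
Moreover $L_{J_T}(r^*,\theta)=\log\R^*\ge\bar L$ by \eqref{dual}. Hence
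\[
P_{T+1}-P_T\le T^{-1/2}\{X_{J_T}+o(1)\}\quad\text{on } B_T .
\]
Outside $B_T$ the increment is at most $C$. By \eqref{means}, $\limsup_T\sqrt T\,\E[P_{T+1}-P_T]\le0$. The process $x^{(t)}$ does not depend on the budget, so we may sum over $T$. This gives $\E P_T=o(\sqrt T)$, and therefore
\begin{equation}\label{fine}
\sqrt T\,\E|\rho^{(T)}-r^*|^2\to0 .
\end{equation}

\textit{Step 5: conclusion.} On $B_T$ the minimum defining $\R(\rho)$ is attained in $E_0$, so
\[
D_T:=\sqrt T\log\frac{\R^*}{\R(\rho)}=\sqrt T(\log\R^*-\bar L)-\min_{e\in E_0}X_e .
\]
By \eqref{kkt}, the gradient of $\sum_e\lambda_eL_e$ at $r^*$ is $\one$, which is orthogonal to $\rho-r^*$. The first term thus lies between $0$ and $C\sqrt T|\rho-r^*|^2$, and on $B_T$ it tends to zero in $L^1$ by \eqref{fine}. It follows that $D_T$, restricted to $B_T$, is uniformly integrable and has the same limit law as $-\min_eX_e$.

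On $B_T$, $\sqrt T\Delta_T=\sqrt T(1-e^{-D_T/\sqrt T})$. This is nonnegative and lies between $D_T-D_T^2/(2\sqrt T)$ and $D_T$. It is therefore also uniformly integrable, with the same limit law, whose mean is $\kappa$. The complement of $B_T$ contributes at most $\sqrt T\Pr(B_T^c)\to0$ to the mean. This proves (b).
\end{IEEEproof}

\section*{APPENDIX IV: Proof of Theorem \ref{lower}}
\begin{IEEEproof}
Including the comparisons outside $E_0$ in \eqref{kappa} does not change the infimum, since their multipliers vanish. Thus $\kappa$ is locally an infimum of continuous functions of $\theta$, and so it is upper semicontinuous on $\Theta^\circ$. By inner regularity we may assume that $B$ is compact.

We use the Bernstein--von Mises theorem in the following form. For each true $\theta_a$, almost surely, the posterior law of $\sqrt n(\theta_a'-\widehat\theta_{a,n})$ given the first $n$ replications converges weakly to $N(0,\Sigma_a(\theta_a))$. Here $\theta_a'$ is a posterior draw and $\widehat\theta_{a,n}$ is the average of $S$. In our models this can be seen directly. The log-likelihood in the natural parameter, centered at its maximizer and rescaled by $\sqrt n$, is concave and converges locally uniformly to a negative definite quadratic. Concavity supplies an integrable envelope for the likelihood, so dominated convergence and the delta method give the statement.

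Realize the policy for all budgets on one probability space, with $\theta\sim\Pi$ and a common table of replications. Let $\mathcal H_T$ be the history under budget $T$. The sampling decisions contribute a factor to the likelihood that does not involve $\theta$. So the posterior given $\mathcal H_T$ is the product of the above posteriors at $n=N_a^{(T)}$. Let $\theta'$ be a draw from it, conditionally independent of $\theta$, and put
\[
W_T=\sqrt T\,\E\Big[1_{\{\theta'\in B\}}\Big(1-\frac{\R(r^{(T)},\theta')}{\R^*(\theta')}\Big)\,\Big|\,\mathcal H_T\Big]\ge0 .
\]
The left side of \eqref{bayes} is $\liminf_T\E W_T$. We may assume that it is finite, and we pass to a subsequence attaining it.

Along a further subsequence, $\Delta_T\to0$ almost surely on $\{\theta\in B\}$. By Lemma \ref{static}(a), $r^{(T)}\to r^*(\theta)$ there. All counts then tend to infinity, and the posterior concentrates at $\theta$. Let $B^\delta$ be the closed $\delta$-neighborhood of $B$. Since $\theta'$ has law $\Pi$,
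\[
\Pr\{\theta\in B,\theta'\notin B\}\le\Pr\{\theta\in B,|\theta'-\theta|>\delta\}+\Pi(B^\delta\setminus B).
\]
Letting $T\to\infty$ and then $\delta\to0$ shows that the left side tends to zero. After one more extraction, $\Pr\{\theta'\in B\mid\mathcal H_T\}\to1$ almost surely on $\{\theta\in B\}$. By Fatou's lemma, it now suffices to prove that $\liminf W_T\ge\kappa(\theta)$ almost surely on this event.

Fix an outcome at which all these limits hold, and let $0<\varepsilon<1$. Below, $\lambda$, $E_+$ and $G$ refer to $\theta$, and
\[
f(v)=\sum_{e\in E_+}\lambda_ev_e-\min_{e\in E_+}v_e\ge0 .
\]
Let $\theta'$ lie in a small enough neighborhood of $\theta$ and let $T$ be large. Then $E(\theta')=E$ and $\lambda(\theta')\ge(1-\varepsilon)\lambda$, and the ratio $\R(r^{(T)},\theta')/\R^*(\theta')$ is at least $1-\varepsilon$. With $v_e=L_e(r^{(T)},\theta')$, inequality \eqref{dual} at $\theta'$ gives
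\begin{align*}
1-\frac{\R(r^{(T)},\theta')}{\R^*(\theta')}
&\ge(1-\varepsilon)\Big\{\log\R^*(\theta')-\min_{e\in E}v_e\Big\}\\
&\ge(1-\varepsilon)\sum_e\lambda_e(\theta')\Big(v_e-\min_{e'\in E}v_{e'}\Big)\ge(1-\varepsilon)^2f(v).
\end{align*}

Let $\widehat\theta$ be the vector of averages of $S$ after $T$ replications. Write $\sqrt T\,v=c_T+\Xi_T$, where $c_{T,e}=\sqrt T\,L_e(r^{(T)},\widehat\theta)$ is fixed by the history. By the Bernstein--von Mises theorem and the delta method, the posterior law of $(\Xi_{T,e})_{e\in E_+}$ converges to that of $(G_e)_{e\in E_+}$. Since $f$ is invariant under adding constants, we may shift $c_T$ so that $\min_{e\in E_+}c_{T,e}=0$.

Every subsequence has a further one along which $c_T\to c\in[0,\infty]^{E_+}$. If $c$ has an infinite coordinate, then $\sqrt Tf(v)=f(c_T+\Xi_T)\to\infty$ in posterior probability. Otherwise it converges in law to $f(c+G)$, whose mean is $\psi_+(c)\ge\kappa(\theta)$ by Appendix II. The event that $\theta'$ lies in $B$ and in the chosen neighborhood has posterior probability tending to one. Fatou's lemma gives $\liminf W_T\ge(1-\varepsilon)^2\kappa(\theta)$, and \eqref{bayes} follows.

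If the last assertion of the theorem failed, there would be $\varepsilon>0$, $T_1$ and a compact $B\subset\Theta^\circ$ of positive measure on which $\sqrt T\,\E_\theta\Delta_T\le\kappa(\theta)-\varepsilon$ for all $T\ge T_1$. Since $\kappa$ is bounded on $B$ and $\Pi(B)>0$, this contradicts \eqref{bayes}.
\end{IEEEproof}

\section*{APPENDIX V: Proof of Proposition \ref{plugin}}
\begin{IEEEproof}
We may assume that the lower limit is finite, and we work along a subsequence attaining it. Then $r^{(T)}\to r^*$ and $\bar Y^{(T)}\to\theta$ in probability. By \eqref{kkt} every context contains a comparison of $E_0$, so $Z_\ell^{(T)}/T\to\R^*$ in probability for all $\ell$. We first show that
\begin{equation}\label{equal}
\log Z_\ell^{(T)}-\log Z_{\ell'}^{(T)}=o_P(T^{-1/2})\quad\text{for all }\ell,\ell' .
\end{equation}
Under (ii) this follows from the Lipschitz property, because all contexts have the same estimated rate at $r^*(\bar Y^{(T)})$.

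Under (i), let replication $\tau+1$ be the last one given to context $\ell$. With probability tending to one it comes after the initial sample, and then $Z_\ell^{(\tau)}=\R(N^{(\tau)},\bar Y^{(\tau)})$. This replication is added to a count of order $T$, and the first $T$ outputs of each pair are uniformly $O_P(\sqrt{\log T})$. Hence $\log Z_\ell^{(T)}-\log Z_\ell^{(\tau)}=o_P(T^{-1/2})$, and $\R(N^{(\tau)},\bar Y^{(\tau)})/T\to\R^*$ in probability.

The sample means are bounded in probability uniformly in time, so $\R(N^{(\tau)},\bar Y^{(\tau)})\le O_P(1)\min_aN_a^{(\tau)}$. All counts at time $\tau$ are therefore of order $T$, and $\bar Y^{(\tau)}\to\theta$ in probability. Now $\R(N^{(\tau)},\bar Y^{(\tau)})\le\tau\R^*(\bar Y^{(\tau)})$ forces $\tau/T\to1$ in probability. Kolmogorov's maximal inequality then gives $\bar Y^{(T)}-\bar Y^{(\tau)}=o_P(T^{-1/2})$. Since the rates are nondecreasing in the counts,
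\[
\log Z_\ell^{(\tau)}\le\log Z_{\ell'}^{(\tau)}\le\log Z_{\ell'}^{(T)}+o_P(T^{-1/2}).
\]
Exchanging $\ell$ and $\ell'$ proves \eqref{equal}.

For $e\in E_0$ put $b_e=\sqrt T\,L_e(r^{(T)},\bar Y^{(T)})$ and $\xi_e=b_e-\sqrt T\,L_e(r^{(T)},\theta)$. By Anscombe's theorem, $\xi\Rightarrow G$. By \eqref{equal}, each context contains some $e_\ell\in E_0^\ell$ with $b_{e_\ell}=\min_eb_e+o_P(1)$. Using \eqref{dual},
\[
\sqrt T\log\frac{\R^*}{\R(r^{(T)})}\ge\lambda^\top(b-\xi)-\min_\ell(b_{e_\ell}-\xi_{e_\ell})
\ge\max_\ell\min_{e\in E_0^\ell}\xi_e-\lambda^\top\xi-o_P(1).
\]
The right side converges in distribution to a variable with mean $\kappa_0$. Finally, $\Delta_T\ge0$ and $\Delta_T=(1+o_P(1))\log(\R^*/\R(r^{(T)}))$, so Fatou's lemma completes the proof.
\end{IEEEproof}

\end{document}
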